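# On the Worst-Case Convergence Rate of the Li–Li Methods for Monotone Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhou and Li [Pac. J. Optim., 14 (2018) 723–737] obtained Q-linear convergence for the projection methods of Li and Li by replacing their line search. We ask whether a replacement is necessary, and show that it is. For the negative residual, MPRP and TPRP directions and every dimension $n\ge2$, we find open sets of strongly monotone problems, each with an open set of initial points, on which the original methods are not even R-linearly convergent. With a constant initial stepsize, these problems are linear and the error is $\exp(-\Theta(\sqrt k))$. With the secant initial stepsize used in the published experiments, they are nonlinear and $C^2$ near the solution, and the error is $\Theta(1/k)$. For solvable Lipschitz monotone equations, we also prove that the least residual is $O(k^{-1/4})$ and that, under an error bound, the distance to the solution set is $O(k^{-1/2})$. For a constant initial stepsize, both exponents are sharp in the worst case.

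**Key words:** *monotone equations; hyperplane projection; line search; sublinear convergence; iteration complexity*

**Mathematics Subject Classification:** *90C30, 65K05, 65H10*

## 1 Introduction

This paper concerns the speed of derivative-free projection methods for monotone equations. Following Solodov and Svaiter [7], such a method finds a trial point $z_k$ by a line search and then projects the iterate onto a separating hyperplane through $z_k$. Li and Li [5] combined this idea with conjugate gradient directions and a line search whose threshold is proportional to $\|F(z_k)\|$. They proved global convergence. Zhou and Li [9] pointed out that the rate of these methods was unknown. They introduced another line search, which gives Q-linear convergence on strongly monotone Lipschitz problems.

Later linear convergence results also use other tests. Kimiaei, Shabani and Breuß [4] omit the factor $\|F(z_k)\|$ and safeguard the direction. They obtain an $O(k^{-1/2})$ least residual, and linear convergence under an error bound. Yin et al. [8] truncate the factor to an interval. The contraction estimate for that test in [3, Theorem 4.2] becomes void when the lower end of the interval is zero. Ou and Li [6] treat six line searches in one framework and obtain sublinear upper estimates (see the account in [4]). We know of no lower bounds that decide whether the original line search is really slower or only harder to analyze.

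We show that it is slower. It accepts trial points whose hyperplanes almost pass through the current iterate, and the iteration is attracted to such points. Linear convergence is lost on open sets of strongly monotone problems and initial points (Theorems 4.6 and 4.7). The second of these theorems covers the implementation called MPRP-1 in [9], with its published parameters. For a constant initial stepsize, we also determine the exact worst-case exponents (Theorems 3.3 and 5.1). All statements refer to exact arithmetic.

Section 2 describes the methods, and Section 3 proves the upper bounds. Section 4 establishes the sublinear rates on open sets. Section 5 gives examples that attain the upper bounds, and Section 6 concludes.

## 2 Algorithm and Line Search

We study the equation $F(x)=0$ under the following standing assumption.

**Assumption 2.1.** The map $F:\mathbb R^n\to\mathbb R^n$ is monotone and $L$-Lipschitz, and its zero set $X^*$ is nonempty.

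We write
$$F_k:=F(x_k),\quad y_k:=F_{k+1}-F_k,\quad s_k:=x_{k+1}-x_k,\quad e_k:=\operatorname{dist}(x_k,X^*).$$
The directions of [5] have the form $d_k=-F_k+w_k$, with $w_0=0$ and one of the following rules.

(i) The SG direction, whose scaling parameter we fix at one: $w_{k+1}:=0$.

(ii) The MPRP direction:
$$w_{k+1}:=\frac{\langle F_{k+1},y_k\rangle d_k-\langle F_{k+1},d_k\rangle y_k}{\|F_k\|^2}.\tag{2.1}$$

(iii) The TPRP direction:
$$w_{k+1}:=\frac{\langle F_{k+1},y_k\rangle}{\|F_k\|^2}\Big(d_k-\frac{\langle F_{k+1},d_k\rangle}{\|F_{k+1}\|^2}F_{k+1}\Big).\tag{2.2}$$

The skew matrix $dy^T-yd^T$ has norm at most $\|d\|\|y\|$. Hence in all three cases
$$\langle w_k,F_k\rangle=0,\qquad \|w_{k+1}\|\le\frac{\|F_{k+1}\|\|y_k\|\|d_k\|}{\|F_k\|^2}.\tag{2.3}$$
In particular, $t_k:=\|d_k\|/\|F_k\|\ge1$.

The initial stepsize $\beta_k$ is either a constant $\beta>0$ or the secant stepsize
$$\beta_k:=\frac{\tau\|F_k\|^2}{\langle F(x_k+\tau d_k)-F_k,d_k\rangle},\qquad 0<\tau\le\tfrac12,\tag{2.4}$$
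with $\beta_k:=\beta$ if the denominator vanishes. In both cases $\beta_k\ge\min\{\beta,1/L\}/t_k^2$.

**Algorithm 2.2** ([5])**.** Fix $x_0\in\mathbb R^n$, $\sigma>0$ and $\rho\in(0,1)$. For $k=0,1,\dots$, perform the following steps.

**Step 1.** Stop if $F_k=0$. Otherwise compute $d_k$ and $\beta_k$.

**Step 2.** Let $\alpha_k$ be the largest $\alpha\in\{\beta_k\rho^i:i\ge0\}$ that passes the test
$$-\langle F(x_k+\alpha d_k),d_k\rangle\ge\sigma\alpha\|F(x_k+\alpha d_k)\|\|d_k\|^2.\tag{2.5}$$

**Step 3.** Put $z_k:=x_k+\alpha_kd_k$. If $F(z_k)=0$, put $x_{k+1}:=z_k$. Otherwise put
$$x_{k+1}:=x_k-\frac{\langle F(z_k),x_k-z_k\rangle}{\|F(z_k)\|^2}F(z_k).$$

A sequence that stops is continued as a constant. The method MPRP-1 of [9] uses (2.1) and (2.4), with $\tau=10^{-8}$, $\rho=1/2$ and $\sigma=2$.

By [7, Lemma 2.1], every projection step satisfies
$$e_{k+1}^2\le e_k^2-\|s_k\|^2.\tag{2.6}$$

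**Remark 2.3.** Zhou and Li replace the right side of (2.5) by $\sigma\|F(x_k+\alpha d_k)\|\|F_k\|$, with $\sigma<1$. Their Theorem 3.9 is stated for a nonsingular generalized Jacobian. Its proof uses local strong monotonicity, which is a stronger property, as a rotation by a right angle shows.

We compare only with the $\mu$-strongly monotone case, where their argument covers both initial stepsizes. There $\mu\alpha_k\|d_k\|^2\le\|F_k\|^2$, so (2.3) gives $t_k\le1+L/\mu$. Their test holds whenever $L\alpha(t_k^2+\sigma t_k)\le1-\sigma$, so $\alpha_k$ is bounded away from zero. Then $\|s_k\|\ge\sigma\alpha_k\mu e_k$ and (2.6) give Q-linear convergence.

## 3 Upper Bounds on the Convergence Rate

In this section the direction and the initial stepsize are any of those above, and $R\ge e_0$. The first lemma is the usual stepsize estimate.

**Lemma 3.1.** *Let $\underline\alpha:=\min\{\beta,\ \rho/(L(1+\sigma R+1/\rho))\}$. Every projection step satisfies*
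$$\sigma\underline\alpha^2\|F_k\|^2/t_k^2\le\|s_k\|\le1/\sigma.$$

*Proof.* By (2.5) and Step 3,
$$\sigma\alpha_k^2\|d_k\|^2\le\|s_k\|\le\alpha_k\|d_k\|.$$
Thus $\alpha_k\|d_k\|\le1/\sigma$, and it remains to show that $\alpha_k\ge\underline\alpha/t_k^2$. This is clear if $\alpha_k=\beta_k$.

Otherwise $\alpha':=\alpha_k/\rho$ fails the test. The point $z':=x_k+\alpha'd_k$ satisfies $\|F(z')\|\le LR+L/(\sigma\rho)$. Hence
$$\|F_k\|^2-L\alpha'\|d_k\|^2\le-\langle F(z'),d_k\rangle<L(\sigma R+1/\rho)\alpha'\|d_k\|^2,$$
which gives the claim. □

When $t_k$ is bounded, the rates below follow routinely from Lemma 3.1 and (2.6). The next lemma removes the need for such a bound.

**Lemma 3.2.** *Let $C_0:=(\underline\alpha^{-2}+L^2)/\sigma$. If $F_N\ne0$, then*
$$N\le C_0\sum_{k<N}\frac{\|s_k\|}{\|F_k\|^2}.\tag{3.1}$$

*Proof.* From (2.3) and Lemma 3.1,
$$\frac{t_{k+1}^2}{t_k^2}\le\frac1{t_k^2}+\frac{L^2\|s_k\|^2}{\|F_k\|^2}\le C_0\frac{\|s_k\|}{\|F_k\|^2}.$$
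The product of the left sides over $k<N$ is $t_N^2\ge1$. By the arithmetic–geometric mean inequality, their sum is at least $N$. □

**Theorem 3.3.** *Let $\{x_k\}$ be generated by Algorithm 2.2, and let $N\ge1$.*

(i) *We have $\min_{k\le N}\|F_k\|\le(C_0R)^{1/2}N^{-1/4}$.*

(ii) *If $\|F_k\|\ge\mu e_k$ for some $\mu>0$ and all $k$, then $e_N\le C_0\mu^{-2}N^{-1/2}$. This applies in particular when $F$ is $\mu$-strongly monotone.*

*Proof.* We may suppose that $F_N\neq0$. By (2.6), $\sum_{k<N}\|s_k\|\le R\sqrt N$, so (3.1) gives (i).

Also by (2.6), $\|s_k\|^2/e_k^4\le e_{k+1}^{-2}-e_k^{-2}$. Under the hypothesis of (ii), (3.1) and the Cauchy–Schwarz inequality yield
$$N\le\frac{C_0}{\mu^2}\sum_{k<N}\frac{\|s_k\|}{e_k^2}\le\frac{C_0\sqrt N}{\mu^2e_N}.\qquad\square$$

## 4 Sublinear Convergence on Open Sets

When discussing one iteration, we drop the index $k$ and mark the next iteration by $+$. For a trial stepsize $\alpha$, put
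$$g:=F(x),\quad h:=F(x+\alpha d),\quad\psi:=-\langle h,d\rangle,\quad\gamma:=\alpha\psi/\|h\|^2.$$
The test is $\psi\ge\sigma\alpha\|h\|\|d\|^2$, and the new iterate is $x_+=x-\gamma h$.

We write $P\asymp P'$ if $P/P'$ lies between two positive constants that do not depend on the iteration. For sequences, this is required only for large indices.

In all the problems of this section, the iterations split into cycles. Each cycle reduces the error by a bounded factor, and the cycles become longer and longer. The following lemma converts their lengths into a rate.

**Lemma 4.1.** *Suppose that the algorithm does not stop, and that there are indices $k_1<k_2<\cdots$ with*
$$\|s_{k_j}\|\asymp e_{k_j}\asymp e_{k_{j+1}}.\tag{4.1}$$

(i) *If $k_{j+1}-k_j\asymp\ln(1/e_{k_j})$, then $\ln(1/e_k)\asymp\sqrt k$.*

(ii) *If $k_{j+1}-k_j\asymp1/e_{k_j}$, then $e_k\asymp1/k$.*

*Proof.* By (2.6) and (4.1), the ratios $e_{k_{j+1}}/e_{k_j}$ lie in a compact subset of $(0,1)$. In case (i), this gives $\ln(1/e_{k_j})\asymp j$ and $k_j\asymp j^2$. In case (ii), it gives $k_j\asymp\sum_{i<j}1/e_{k_i}\asymp1/e_{k_j}$. The remaining indices are covered because $e_k$ decreases. □

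The mechanism is easiest to see in the plane. The next result applies, for instance, to $\operatorname{diag}(0.2,1.2)$ with $\rho=1/2$.

**Proposition 4.2.** *Let $F(x)=\operatorname{diag}(a_1,a_2)x$, where*
$$0<a_1<1<a_2,\qquad a_1+a_2<\min\{3/2,1/\rho\}.$$
*Use the SG direction and $\beta_k=1$. Then $\ln(1/e_k)\asymp\sqrt k$ for every $x_0$ with two nonzero coordinates.*

*Proof.* Write $g=(g_1,g_2)$, and put $b_1:=1-a_1$, $b_2:=a_2-1$ and $v:=\sqrt{b_2/b_1}\,|g_2/g_1|$. A step multiplies $g_i$ by $m_i:=1-\gamma a_i(1-\alpha a_i)$.

If $\alpha\le\rho$, then $\alpha\le\gamma\le\alpha/(1-\alpha a_2)$. Hence
$$m_2\ge1-\alpha a_2>0,\qquad m_1-m_2=\gamma(a_2-a_1)\big(1-\alpha(a_1+a_2)\big)>0.$$
So $v$ stays positive and decreases. For $\alpha=\rho$, the ratio $v_+/v$ lies in a compact subset of $(0,1)$ and $\|s\|\asymp\|g\|$. The stepsize $\rho$ passes the test when $\|g\|$ is small.

If $\alpha=1$, then
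$$\psi=b_1g_1^2(1-v^2),\qquad\gamma=\frac{1-v^2}{b_1+b_2v^2}.$$
The test fails for $v\ge1$. For $v<1$, it has the form $1-v\ge\Lambda\|g\|$ with $\Lambda\asymp1$. If it passes, then $m_1\ge1-a_1(1-v^2)>1/2$ and
$$\frac{1-v_+}{1-v}=q(v):=\frac{b_1+b_2v^2-(1+v)(a_1b_1+a_2b_2v)}{b_1+b_2v^2-(1-v^2)a_1b_1}.$$
The numerator is concave. Its values at $0$ and $1$ are $b_1^2$ and $(a_2-a_1)(3-2a_1-2a_2)$, both positive. The denominator exceeds it by $v(1+v)(a_1b_1+a_2b_2)$. Thus $0<q<1$ on $(0,1]$.

By Theorem 3.3, $g\to0$. So eventually $\alpha_k\in\{1,\rho\}$ and $0<v<1$ at every iteration. During consecutive unit steps, $1-v$ decreases geometrically, so the product of the factors $m_1$ is bounded away from zero. The unit step must therefore be rejected at infinitely many indices $k_j$.

After a late rejection, $v$ lies in a fixed compact subset of $(0,1)$. From there, $1-v$ decreases by ratios in a fixed compact subset of $(0,1)$ until it is of order $\|g\|\asymp e_{k_j}$. Hence Lemma 4.1(i) applies. □

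We now treat all three directions and any $n\ge2$. Write $p=(\bar p,\hat p)\in\mathbb R^{n-1}\times\mathbb R$ and $\Pi p:=(0,\hat p)$. Let $b>0$ be sufficiently small in terms of $\rho$. For the rest of this section, **the constants in $O(\cdot)$ depend only on $\rho$**.

**Assumption 4.3.** The map $F$ is strongly monotone and is $C^1$ near its zero $x^*$. Moreover, $\|F'(x^*)-\lambda\Pi\|<b^3$, where $\lambda\in\{1,1+b\}$.

For $x,x'$ near $x^*$, this gives
$$F(x')-F(x)=\lambda\Pi(x'-x)+O(b^3)\|x'-x\|.\tag{4.2}$$
We consider only iterates with $\|x-x^*\|<r$, where $r$ is sufficiently small in terms of $F$, $b$, $\rho$ and $\sigma$. By (2.6), this restriction is preserved.

For a state $(x,d)$ with $d=-g+w$ and $w\perp g$, write $g=(u,\omega)\in\mathbb R^{n-1}\times\mathbb R$ and put
$$W:=\frac{b\omega^2}{\|u\|^2},\qquad\zeta:=\frac{\|\bar w\|}{\|u\|},\qquad\chi:=\frac{\langle\bar w,u\rangle}{\|u\|^2}.$$
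Let $W_0:=(1-\rho)^2/2$. We call the state *admissible* if
$$\omega>0,\qquad W_0\le W\le2,\qquad\zeta\le2,\qquad\chi\le\tfrac12.$$
For such a state, $\|u\|=O(b^{1/2})\omega$ and $\omega=O(b^{-1/2})\|u\|$. Since $w\perp g$,
$$\hat d=-\omega(1+\chi b/W).\tag{4.3}$$

The initial points will be taken from
$$U_r:=\{x:\ \|x-x^*\|<r,\ \ \omega>0,\ \ \tfrac12<W<\tfrac34\}.$$
This set is open. It is nonempty because $F$ is a homeomorphism.

The next lemma describes a full step and a step after one backtrack.

**Lemma 4.4.** *Let Assumption 4.3 hold, and let the state be admissible.*

(i) *Suppose that $\alpha\lambda=1+O(b)$, and put $\eta:=(\alpha\lambda-1)/b+\chi/W$. Then $\|h\|=\|u\|(1+O(b))$. If this step is taken and $\gamma\le4$, then*
$$u_+=u+O(\gamma b^3)\|u\|,\qquad\omega_+=\omega(1+O(\gamma b)),$$
$$W_+=W+2\gamma bW(\eta+O(b)),\qquad\zeta_+=O(\gamma b).$$

(ii) *Suppose that $\alpha\lambda=\rho+O(b)$, $\zeta\le b$ and $W=1+O(b)$. Then $\alpha$ passes the test. If this step is taken, then $\|s\|\asymp\|g\|$, $u_+=u+O(b^2)\|u\|$, $\omega_+>0$, and*
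$$W_+=(1-\rho)^2+O(b),\qquad\bar w_+=\chi_0u_++O(b)\|u_+\|.\tag{4.4}$$
*Here $\chi_0$ equals $0$, $\rho(1-\rho)$ and $-\rho^2$ for SG, MPRP and TPRP, respectively.*

*Proof.* In both cases, (4.2) and (4.3) give
$$\bar h=u+O(b^2)\|u\|,\qquad\hat h=\omega\big(1-\alpha\lambda(1+\chi b/W)+O(b^3)\big),$$
$$y=-\gamma\lambda\Pi h+O(\gamma b^3)\|h\|.$$

(i) Here $\hat h=-b\omega(\eta+O(b))$, so $\hat h^2=O(b)\|u\|^2$. This proves the estimate for $\|h\|$. It follows that
$$\bar y=O(\gamma b^3)\|u\|,\qquad\hat y=\gamma b\omega(\eta+O(b)),$$
which gives $u_+$, $\omega_+$ and $W_+$. Next, $\langle g_+,y\rangle/\|g\|^2=O(\gamma b)$, while $\langle g_+,d\rangle/\|g\|^2$ and $\langle g_+,d\rangle/\|g_+\|^2$ are $O(1)$. Since $\|\bar d\|\le3\|u\|$, the first $n-1$ coordinates of (2.1) and (2.2) give $\zeta_+=O(\gamma b)$.

(ii) Here $\hat h=(1-\rho+O(b))\omega$ and $\psi=(1-\rho+O(b))\omega^2$. The right side of the test is $O(\sigma\omega^3)$, so the test passes for small $r$. We obtain
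$$\gamma=\frac{\rho}{1-\rho}+O(b),\qquad\hat y=-(\rho+O(b))\omega,\qquad\bar y=O(b^2)\|u\|.$$
This gives $s$, $u_+$, $\omega_+$ and $W_+$. Finally,
$$\frac{\langle g_+,y\rangle}{\|g\|^2}=-\rho(1-\rho)+O(b),\qquad\frac{\langle g_+,d\rangle}{\|g_+\|^2}=-\frac1{1-\rho}+O(b),$$
and $\bar d=-u+O(b)\|u\|$. Substitution in (2.1) and (2.2) gives $\bar w_+$. □

We call a state produced as in Lemma 4.4(ii) a *reset state*. It is admissible because $-1<\chi_0\le1/4$. The following lemma assembles the steps into cycles.

**Lemma 4.5.** *Let Assumption 4.3 hold. Suppose that a class of admissible states, called slow, has the following properties.*

(a) *If the first trial passes at a slow state, then Lemma 4.4(i) applies with $\gamma\le4$ and $\eta\ge1/5$, and the next state is slow.*

(b) *If the first trial fails at a slow state, then Lemma 4.4(ii) applies to the second trial.*

(c) *At a reset state, the first trial passes, Lemma 4.4(i) applies with $\gamma\le4$, and the next state is slow.*

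*Then, from a slow initial state, the first trial fails at infinitely many indices $k_1<k_2<\cdots$, and these satisfy* (4.1).

*Proof.* Consider a run of consecutive steps of type (a). Each increases $W$ by at least $W_0\gamma b/5$, and $W\le2$. Thus $\sum\gamma=O(1/b)$ over the run, and $\|u\|$ changes by a total factor $1+O(b^2)$.

The test gives $\gamma\ge\sigma\alpha^2\|d\|^2/\|h\|\asymp\|u\|$, so the run is finite. It is followed by one step of type (b) and one of type (c). These also change $\|u\|$ by a factor $1+O(b^2)$. Since $\|x-x^*\|\asymp\|g\|\asymp\|u\|$, Lemma 4.4(ii) gives (4.1). □

We first apply this to a constant initial stepsize. Positive definite matrices need not be symmetric here.

**Theorem 4.6.** *Let $n\ge2$, $\sigma>0$, $\beta>0$ and $\rho\in(0,1)$, and let $b>0$ be sufficiently small in terms of $\rho$. Let $F(x)=A(x-x^*)$, where $A$ is any positive definite matrix with*
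$$\|\beta A-(1+b)\Pi\|<b^3.$$
*Then there is $r>0$ such that, for every $x_0\in U_r$ and each of the three directions, Algorithm 2.2 with $\beta_k=\beta$ satisfies*
$$\ln(1/\|x_k-x^*\|)\asymp\sqrt k.$$

*Proof.* Replacing $(F,\beta)$ by $(\beta F,1)$ does not change the iterates, so let $\beta=1$. Write $A=(1+b)\Pi+E$ and define
$$Q:=\frac{\langle g,(I-A)g\rangle}{\|u\|^2}=1-W-\frac{\langle g,Eg\rangle}{\|u\|^2}.$$
At an admissible state, $Q=1-W+O(b^2)$. For the first trial, $\eta=1+\chi/W$ and $\psi=\|g\|^2-\langle d,Ad\rangle$. By (4.3) and $\|w\|=O(\zeta)\|u\|$,
$$\psi/\|u\|^2=Q-2\chi+O(b\zeta).\tag{4.5}$$

Call an admissible state slow if $Q>0$ and $\zeta\le\sqrt b\,Q$. The initial state is slow. At a slow state,
$$\gamma=Q(1+O(\sqrt b)),\qquad\eta=1+O(\sqrt b),$$
and the first test has the form
$$Q\ge\Lambda\|g\|,\qquad\Lambda\asymp1.\tag{4.6}$$

Suppose that (4.6) holds. By Lemma 4.4(i), $W$ increases by $2bQW(1+O(\sqrt b))$, while $\langle g,Eg\rangle/\|u\|^2$ changes by $O(b^3Q)$. Therefore
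$$1-5b\le Q_+/Q\le1-W_0b.\tag{4.7}$$
Moreover, $\zeta_+=O(bQ)\le\sqrt b\,Q_+$ and $W\le W_+\le1+O(b^2)$. This proves (a).

If (4.6) fails, then $Q\le b$ for small $r$. Thus $W=1+O(b)$ and $\zeta\le b$, which proves (b).

At a reset state, (4.4) and (4.5) give
$$\psi/\|u\|^2=2\rho-\rho^2-2\chi_0+O(b).$$
The leading term lies in $[\rho^2,3]$ for all three directions. So the first trial passes for small $r$, and $\gamma\le4$. The next state has $W=(1-\rho)^2+O(b)$, $Q=2\rho-\rho^2+O(b)$ and $\zeta=O(b)$. This proves (c).

Lemma 4.5 now applies. We have $Q\asymp1$ at index $k_j+2$. By (4.6) and (4.7), we have $Q\asymp e_{k_j}$ at index $k_{j+1}$. Hence (4.7) gives $k_{j+1}-k_j\asymp\ln(1/e_{k_j})$, and Lemma 4.1(i) completes the proof. □

The secant stepsize makes $\psi$ of third order in $\|g\|$, which is also the order of the threshold in (2.5). This can produce much longer cycles.

**Theorem 4.7.** *Let $n\ge2$, $\sigma>0$ and $\rho\in(0,1)$, let $b>0$ be sufficiently small in terms of $\rho$, and put $K:=\sigma/b^2$. Let $F$ be strongly monotone, Lipschitz, and $C^2$ near its zero $x^*$. Suppose that $\|F'(x^*)-\Pi\|<b^3$ and*
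$$\big|\langle F''(x^*)[p,p],p\rangle-K\hat p\,(\|\bar p\|^2-b\hat p^2)\big|<Kb^2\qquad\text{whenever }\|p\|=1.\tag{4.8}$$
*Then there is $r>0$ such that, for every $x_0\in U_r$ and each of the three directions, Algorithm 2.2 with the secant stepsize* (2.4) *satisfies*
$$\|x_k-x^*\|\asymp1/k.$$

*Proof.* At an admissible state, (4.2) and (4.3) give
$$\beta_k=\frac{\|g\|^2}{\hat d^2+O(b^3)\omega^2}=1+\frac{(1-2\chi)b}{W}+O(b^2).$$
So the first trial has $\eta=(1-\chi)/W+O(b)\ge1/5$.

Let $\varphi(\alpha):=\langle F(x+\alpha d),d\rangle$. The number $\beta_k$ is the zero of the linear interpolant of $\varphi$ at $0$ and $\tau$. By the interpolation error formula, for some $\xi\in(0,\beta_k)$,
$$\psi=-\varphi(\beta_k)=-\tfrac12\beta_k(\beta_k-\tau)\varphi''(\xi).$$
By continuity, (4.8) also holds at points near $x^*$. Apply it to $p=-d/\|d\|$, and put $V:=\|u-\bar w\|^2/\|u\|^2$. We obtain
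$$\psi=\tfrac12\beta_k(\beta_k-\tau)K\omega\|u\|^2\big(V-W+O(b)\big).\tag{4.9}$$
Here $\tfrac12\beta_k(\beta_k-\tau)\ge1/5$, and the right side of the test is $O(b^{3/2})K\omega\|u\|^2$. So there is $M>0$, depending only on $\rho$, such that the first trial passes if $V-W\ge Mb$ and fails if $V-W\le-Mb$.

When it passes, (4.9) bounds $\gamma$ from above and the test bounds it from below. This gives
$$\gamma\asymp\|g\|.\tag{4.10}$$
In particular, $\gamma\le b$ for small $r$.

Call an admissible state slow if $\zeta\le b$ and $W\le1+(M+4)b$. The initial state is slow, and every slow state has $|V-1|\le3b$.

If the first trial passes at a slow state, then $W\le1+(M+3)b$. Lemma 4.4(i) gives $0\le W_+-W=O(b^2)$ and $\zeta_+=O(b^2)$. This proves (a). If it fails, then $W\ge1-(M+3)b$, which proves (b).

At a reset state,
$$V-W=(1-\chi_0)^2-(1-\rho)^2+O(b)\ge Mb,$$
because $\chi_0<\rho$. The next state has $W=(1-\rho)^2+O(b)$ and $\zeta=O(b^2)$. This proves (c).

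Lemma 4.5 now applies. Between the indices $k_j+2$ and $k_{j+1}$, the quantity $W$ rises from $(1-\rho)^2+O(b)$ to $1+O(b)$. By (4.10), each increment is of order $e_{k_j}$. Hence $k_{j+1}-k_j\asymp1/e_{k_j}$, and Lemma 4.1(ii) completes the proof. □

**Remark 4.8.** The conditions on $F'(x^*)$ and $F''(x^*)$ in Theorem 4.7 are open. They hold for $F=\nabla\Phi$, where
$$\Phi(x):=\tfrac12\hat x^2+\tfrac14b^3\|x\|^2+\tfrac K6\,\hat x\,(\|\bar x\|^2-b\hat x^2)\,\vartheta(x/\varepsilon)$$
and $\vartheta$ is a smooth, compactly supported function equal to one near zero. The Hessian of the last term tends uniformly to zero with $\varepsilon$. So for small $\varepsilon$, the function $\Phi$ is $C^\infty$ and strongly convex, with a Lipschitz gradient.

**Remark 4.9.** Both proofs remain valid if the factor $\|h\|$ in the test is replaced by $\|h\|/(1+\|h\|)$, as in Amini and Kamandi [1]. Theorem 4.6 also holds for the factor $\|h\|^\nu$ with any $\nu>0$. In that case, (4.6) becomes $Q\ge\Lambda\|g\|^\nu$, and the lower bound on $\gamma$ in Lemma 4.5 has order $\|u\|^\nu$. The constructions do not apply to a factor bounded away from zero, such as the one in [2].

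## 5 Worst-Case Examples

We now show that the exponents in Theorem 3.3 cannot be improved. We take $\beta_k=1$; any other constant $\beta$ is covered by dividing $F$ by $\beta$. We identify $\mathbb R^2$ with $\mathbb C$. In this section, the constants in $O(\cdot)$ may depend on $\sigma$.

**Theorem 5.1.** *Let $\sigma>0$, $\rho\in(0,1)$ and $\beta_k=1$. There is $c>0$ such that the following hold for every sufficiently large $N$ and each of the three directions.*

(i) *There are a $1$-Lipschitz monotone linear map on $\mathbb R^3$ and a point $x_0$ with $e_0\le2$ such that $\min_{k\le N}\|F_k\|\ge cN^{-1/4}$.*

(ii) *There are a $2$-Lipschitz, $\frac12$-strongly monotone linear map on $\mathbb R^2$ and a point $x_0$ with $e_0\le1$ such that $e_N\ge cN^{-1/2}$.*

*Proof.* Let $\delta>0$ be small.

(i) On $\mathbb C\times\mathbb R$, take
$$F(\xi,\omega):=(i\delta^2\xi,\omega),\qquad x_0:=(1,\omega_0),\qquad\omega_0:=\frac{\delta}{4\sqrt\sigma}.$$
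Put $u:=i\delta^2\xi$, and suppose inductively that
$$\tfrac12\le|\xi|\le2,\qquad\tfrac12\omega_0\le\omega\le2\omega_0,\qquad\|w\|\le2\delta^2|u|.\tag{5.1}$$
Since $w\perp g$, we have $\hat w=O(\delta^5)$. For $\alpha=1$,
$$h=(u+i\delta^2\bar d,\ \hat w)=(u,0)+O(\delta^4),\qquad\psi=\|g\|^2-\hat d^2=|u|^2+O(\delta^6).$$
Thus $\psi/\|h\|\ge\delta^2/3\ge\sigma\|d\|^2$. The unit step is accepted, and $\gamma=1+O(\delta^2)$.

Next, $y=-\gamma(i\delta^2\bar h,\hat w)$ has norm $\delta^2|u|(1+O(\delta))$. By (2.3), the last inequality in (5.1) is preserved. Also $\omega_+=\omega+O(\delta^5)$ and, since $u\perp\xi$, we have $|\xi_+|=|\xi|+O(\delta^4)$.

Hence (5.1) holds for all $k\le c_1\delta^{-4}$, with $c_1>0$ independent of $\delta$. During these iterations, $\|F_k\|\ge\omega_0/2$. Take $\delta:=(c_1/N)^{1/4}$.

(ii) On $\mathbb C$, take
$$F(x):=Ax,\qquad A:=1-\delta^2/8+i\delta,\qquad x_0:=\frac{\delta}{64\sigma}.$$
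Write $d=-(1-i\theta)g$ with $\theta$ real, and suppose inductively that $|\theta|\le\delta/4$. For $\alpha=1$,
$$h=\big(-i(\delta-\theta)+O(\delta^2)\big)g,\qquad\frac{\psi}{|g|^2}=\frac{\delta^2}8-\Big(1-\frac{\delta^2}8\Big)\theta^2\in\Big[\frac{\delta^2}{16},\frac{\delta^2}8\Big].$$
Thus $2\delta/3\le|h|/|g|\le2\delta$ and $\gamma\le1$, and
$$\frac{\delta}{32}|g|\le\frac{\psi}{|h|}\le\frac{3\delta}{16}|g|.$$
Since $|x|\le|x_0|$, the lower bound shows that the unit step is accepted. Since $|s|=\psi/|h|$, the upper bound and (2.3) give $|\theta_+|\le\delta/4$.

Finally, $\langle h,x\rangle=O(\delta^2)|x|^2$, so $|x_+|^2\ge(1-O(\delta^2))|x|^2$. Hence $|x_k|\ge|x_0|/2$ for $k\le c_2\delta^{-2}$, with $c_2>0$ independent of $\delta$. Take $\delta:=(c_2/N)^{1/2}$. □

The maps in Theorem 5.1 depend on $N$. For the SG direction, the exponent $1/2$ is also attained by a single map from every nonzero initial point.

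**Proposition 5.2.** *Let $\sigma>0$, let $r_0>0$ be sufficiently small, and define on $\mathbb C$*
$$F(x):=\big(1+im-(1+2\sigma)m^2\big)x,\qquad m:=\min\{|x|,r_0\}.$$
*Then $F$ is strongly monotone and Lipschitz, and $F'(0)=I$. For the SG direction, $\beta_k=1$ and every $x_0\ne0$,*
$$\lim_{k\to\infty}\sqrt k\,|x_k|=\frac1{2\sqrt{\sigma(1+\sigma)}}.$$

*Proof.* The map $F-I$ has Lipschitz constant $O(r_0)$ and is $O(|x|^2)$ near zero. This gives the first assertions.

No trial point is zero, because $F(x)/x$ is not real. Also $\langle F(z_k),x_{k+1}\rangle=\langle F(z_k),z_k\rangle>0$, so no iterate is zero. By Theorem 3.3, $x_k\to0$.

For small $r:=|x|$, the first trial point is $z=((1+2\sigma)r^2-ir)x$, and $h=z+O(r^4)$. Therefore
$$\psi=\langle h,x-z\rangle=2\sigma r^4+O(r^5),\qquad\sigma|h||d|^2=\sigma r^4+O(r^5).$$
The unit step is accepted, with $\gamma=2\sigma+O(r)$. It follows that
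$$r_+^2=r^2-2\gamma\langle h,x\rangle+\gamma^2|h|^2=r^2-4\sigma(1+\sigma)r^4+O(r^5).$$
Thus $|x_{k+1}|^{-2}-|x_k|^{-2}\to4\sigma(1+\sigma)$, which proves the limit. □

## 6 Conclusions

The change of line search made by Zhou and Li improves the actual convergence rate. On strongly monotone Lipschitz problems, their test always gives Q-linear convergence. The original test gives the rates $\exp(-\Theta(\sqrt k))$ and $\Theta(1/k)$ on open sets of problems and initial points, for the constant and the secant initial stepsize respectively. For a constant initial stepsize, its exact worst-case exponents are $1/4$ for the least residual under monotonicity, and $1/2$ for the distance under an error bound or strong monotonicity.

Two questions remain. For the secant stepsize on strongly monotone problems, we have only located the worst-case exponent between $1/2$ and $1$. Also, the open sets in Theorems 4.6 and 4.7 consist of ill-conditioned problems, and we have not characterized all matrices for which linear convergence fails.
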